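# The Sample Cost of the Perturbation Radius in Sharpness-Aware Minimization with Interpolating Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** On data with neural tangent kernel margin $\gamma$, gradient descent trains a shallow network to test error $\tilde O(1/(\gamma^2n))$ from $n$ samples. Sun and Lin obtained a generalization gap of this order for Sharpness-Aware Minimization (SAM) when its perturbation radius $\rho$ vanishes with the number of steps. We ask how many samples a larger radius costs. For the logistic loss and every radius, we prove that all but polynomially many iterates of full-batch SAM have test error $\tilde O\big(\min\{1+\rho,1/\gamma\}/(\gamma^2n)\big)$. For $\rho\le1/\gamma$ and step sizes $\eta$ between $\gamma$ and a constant, we match this bound up to logarithmic factors, using tanh networks initialized at zero. The worst-case sample complexity of full-batch SAM is therefore $\gamma^{-3}$, against $\gamma^{-2}$ for gradient descent. The extra factor disappears if $\eta\rho$ is below a constant multiple of $\gamma$, and it never appears for stochastic SAM. In the lower bound, an oscillation sustained by one group of examples forces the network to memorize another. The upper bounds use a covering argument that is linear in the total gradient weight and requires no algorithmic stability.

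## 1. Introduction

An over-parameterized network can interpolate its training set in many ways, and the optimizer decides which one is found. Sharpness-Aware Minimization (SAM) [8] influences this choice by evaluating each gradient at a point moved uphill by a distance $\rho$. This radius is the only parameter separating SAM from gradient descent (GD).

Sun and Lin [19] analyze SAM for shallow interpolating networks through algorithmic stability, building on the analysis of GD in [20]. Under neural tangent kernel (NTK) separability with margin $\gamma$, they obtain a generalization gap $\tilde O(1/(\gamma^2n)+1/T)$ after $T$ steps. Their main theorem requires $\rho\le1/(\eta T^2)$, where $\eta$ is the step size, and their other theorems require $\rho=\tilde O(1/(\gamma T))$.

Two other results suggest opposite answers for larger radii. SAM can overfit specially designed smooth convex losses [16]. On almost every separable logistic regression problem, however, the SAM flow converges in direction to the maximum-margin classifier, whatever the radius [11]. This leads to the following question.

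*On NTK-separable data with the logistic loss, how does the sample complexity of SAM depend on its radius?*

In this work, we show that the cost is linear in the radius and is capped at a factor $1/\gamma$. The table summarizes the test errors up to logarithmic factors.

| Algorithm | Range | Test error | Result |
|---|---|---|---|
| Full-batch SAM | all $\rho$, $\eta\le1$ | at most $\min\{1+\rho,1/\gamma\}/(\gamma^2n)$ | Theorem 3.1 |
| Full-batch SAM | $\rho\le1/\gamma$, $\eta\le c$ | worst case at least $\rho\min\{1,\eta/\gamma\}/(\gamma^2n)$ | Theorem 3.2 |
| Full-batch SAM | $\eta\rho\le c\gamma$, $\eta\le 1$ | at most $1/(\gamma^2n)$ | Theorem 4.1 |
| Stochastic SAM | all $\rho$, $\eta\le1$ | at most $1/(\gamma^2n)$ | Theorem 4.2 |

In particular, with nearly $\gamma^{-3}$ samples, full-batch SAM can interpolate and still misclassify a quarter of the population. On the same data, GD and stochastic SAM have error $\tilde O(\gamma)$.

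Our upper bounds compare the total weight $A$ placed on the training gradients with the training margin $M$ that this weight achieves. We show that the test error is $\tilde O(A/(Mn))$, however the weights were chosen. The usual bound in terms of norm and margin would square the factor $\min\{1+\rho,1/\gamma\}$. For the lower bound, we track the discrete dynamics on an explicit distribution.

Section 2 fixes the setting. Section 3 states the matching bounds, and Section 4 treats the regimes in which the radius costs nothing. Section 5 gives the proof strategy and Section 7 concludes. The appendices contain the remaining proofs.

**Related works.** Section 6 discusses earlier results and the origins of our tools.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ and the symbols $O,\lesssim,\gtrsim,\asymp$ refer to positive absolute constants. The symbol $\tilde O$ also hides powers of the logarithmic quantity $L$ in (2.1).

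## 2. Preliminary

Let $S=\{z_1,\dots,z_n\}$ be drawn independently from $\mathcal D$, where $z=(x,y)\in\mathbb R^d\times\{\pm1\}$. As in [19], we train the first layer of
$$\Phi(w,x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\langle w^{(j)},x\rangle),\qquad a_j\in\{\pm1\},$$
from a fixed initialization $w_1$. Write $u(w;z)=y\Phi(w,x)$ and $u_i(w)=u(w;z_i)$. We use the logistic loss $f(u)=\log(1+e^{-u})$ and set
$$F_S(w)=\frac1n\sum_i f(u_i(w)),\qquad F_{\mathcal D}(w)=\mathbb E_z f(u(w;z)),\qquad \operatorname{err}(w)=\mathbb P_z\big(u(w;z)\le0\big).$$

Let $\ell(u)=-f'(u)=1/(1+e^u)$. We will use that $f''\le\ell\le f\le e^{-u}$, that $\log\ell$ is $1$-Lipschitz, and that $e^{-u}\le2\ell(u)$ for $u\ge0$.

**Assumption 1 (Data and activation).** Almost surely $\|x\|\le1$. The activation is twice differentiable with $|\sigma'|,|\sigma''|\le1$.

**Assumption 2 (NTK separability).** Let $\phi(z)=\nabla u(w_1;z)$. There are a unit vector $w_*$, a margin $\gamma\in(0,1]$ and $B\ge0$ such that, almost surely, $\langle\phi(z),w_*\rangle\ge\gamma$ and $|u(w_1;z)|\le B$.

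**Algorithm 1 (SAM).** For $t=1,\dots,T$, let $F_t=F_S$ in the *full-batch* variant. In the *stochastic* variant, let $F_t=f\circ u_{i_t}$ with $i_t$ drawn uniformly from $[n]$. Set
$$v_t=-\frac{\nabla F_t(w_t)}{\|\nabla F_t(w_t)\|},\qquad \tilde w_t=w_t-\rho v_t,\qquad w_{t+1}=w_t-\eta\nabla F_t(\tilde w_t).$$

Throughout, $n\ge3$, $T\ge2$, $0<\eta\le1$, $\rho\ge0$ and $\delta\in(0,1)$. Define
$$L=B+\log\frac{nT(2+\rho)}{\gamma\delta},\qquad D=\frac{6(L+\rho)}{\gamma},\qquad A=\frac{12(L+\rho)}{\gamma^2},\qquad N=\frac{100n^2A}{\eta}.\tag{2.1}$$

Our width condition is $m\ge D^4$. Like the condition in [19], it is the fourth power of a distance from initialization and is polylogarithmic in $n$ and $T$. In these units the ascent step moves any output by at most $\rho$, and a displacement of length $1/\gamma$ suffices to raise all linearized margins by one.

## 3. Tight Bounds of Full-batch SAM for Shallow Neural Networks

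We begin with an upper bound that holds at every radius.

**Theorem 3.1.** Let Assumptions 1 and 2 hold, let $m\ge D^4$, and run full-batch SAM. With probability at least $1-\delta$, for all but at most $N$ indices $t\in[T]$, the iterate $w_t$ classifies $S$ correctly, satisfies $F_S(w_t)\le1/n$, and has
$$\operatorname{err}(w_t)\lesssim\frac{L+\min\{\rho,\ \gamma^{-1}\log n\}}{\gamma^2n},\qquad F_{\mathcal D}(w_t)\lesssim\frac{L^2(L+\rho)}{\gamma^2n}.$$

Since $N$ grows only logarithmically with $T$, the exceptional iterates are a vanishing fraction of a polynomially long run. The next theorem shows that the dependence on $\rho$ is necessary.

**Theorem 3.2.** There are absolute constants $c,C>0$ such that the following holds. Let $\sigma=\tanh$, $w_1=0$, $B=0$ and $m\ge CD^4$. Put $K=\rho\min\{1,\eta/\gamma\}$, and suppose that
$$\eta\le c,\qquad \rho\le\frac1\gamma,\qquad T\ge\frac{\rho}{\gamma^3},\qquad K\ge C\log T,\qquad n\ge C\Big(\frac1{\gamma^2}+\frac1{\eta^2}+\eta\Big(\frac\rho\gamma\Big)^{3/2}\Big).$$
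Then there is a distribution in dimension $O(n^2)$ satisfying Assumptions 1 and 2 on which, with probability at least $0.9$, full-batch SAM has
$$\operatorname{err}(w_t)\ge\min\Big\{\frac14,\ \frac{cK}{\gamma^2n\log T}\Big\},\qquad F_{\mathcal D}(w_t)\ge\frac{cK}{\gamma^2n}\qquad\text{for every } t\in[\rho/\gamma^3,\,T].$$

If $\gamma\le\eta\le c$, then $K=\rho$, and the condition on $n$ holds whenever $n\ge3C\rho/\gamma^2$. The two theorems then agree up to logarithmic factors, for both the test error and the population loss. For $\rho<C\log T$, the matching bound is the classical $\Omega(1/(\gamma^2n))$, which applies to every learner [7].

**Corollary 3.3 (Cubic sample complexity).** Fix $\eta\in(0,c]$ and $\delta=0.01$, and let $\gamma$ be sufficiently small. Take $T=\lceil\gamma^{-10}\rceil$, $\rho=\gamma^{-1}\log^{-3}(1/\gamma)$ and the network of Theorem 3.2. There are $n\asymp\gamma^{-3}\log^{-4}(1/\gamma)$ and a distribution with margin $\gamma$ such that, with probability at least $0.8$, at all but $O(\gamma T)$ steps:

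1. full-batch SAM interpolates $S$ and has test error at least $1/4$;
2. GD and stochastic SAM have test error $O(\gamma\log^5(1/\gamma))$.

Conversely, at every radius, $\tilde O(\gamma^{-3}/\varepsilon)$ samples make the error bound in Theorem 3.1 at most $\varepsilon$.

*Proof.* Take $n=\lfloor4c\rho/(\gamma^2\log T)\rfloor$. Theorem 3.2 applies because it requires only $n\gtrsim\gamma^{-3}\log^{-9/2}(1/\gamma)$. Also $N=O(\gamma^{-9})$ for the fixed $\eta$. Now apply Theorem 3.1 with radii $\rho$ and $0$, and Theorem 4.2 below. ∎

## 4. Regimes in Which the Radius Costs No Samples

The lower bound needs both a step size that is not too small and a perturbation shared between examples. Removing either restores the rate of GD.

**Theorem 4.1.** There is an absolute constant $c>0$ such that, if $\eta\rho\le c\gamma$, the error bound in Theorem 3.1 can be replaced by
$$\operatorname{err}(w_t)\lesssim\frac{L^3}{\gamma^2n}.$$

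For $C\log T\le\rho\le1/\gamma$, Theorems 3.2 and 4.1 therefore locate the onset of the extra cost at $\eta\rho\asymp\gamma$, up to logarithmic factors.

**Theorem 4.2.** Let Assumptions 1 and 2 hold, let $m\ge D^4$, and run stochastic SAM with any $\rho\ge0$. With probability at least $1-2\delta$ over $S$ and the sampled indices, all but at most $N/\delta$ indices $t\in[T]$ satisfy
$$\operatorname{err}(w_t)\lesssim\frac{L}{\gamma^2n}.$$

Theorem 4.2 allows a constant step size, whereas the stochastic results in [19] require $\eta=O(1/T)$ or $\eta=O(1/\sqrt T)$. Both theorems are proved in Appendix C.

## 5. Proof Strategy and Discussion

From now on, Assumptions 1 and 2 hold and $m\ge D^4$.

### 5.1 Properties of Shallow Neural Networks

Let $G(w)=\frac1n\sum_i\ell(u_i(w))$. The following estimates are standard [9, 20].

**Lemma 5.1.** We have $\|\nabla u\|\le1$ and $\|\nabla^2u\|\le D^{-2}$. Moreover:

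(a) If $\|w-w'\|\le D$, then $|u(w';z)-u(w;z)-\langle\nabla u(w;z),w'-w\rangle|\le1/2$.

(b) If $\|w-w_1\|\le D$, then $\|\nabla u(w;z)-\phi(z)\|\le1/D$ and $\langle\nabla u(w;z),w_*\rangle\ge\gamma/2$. Consequently,
$$\tfrac\gamma2G(w)\le\|\nabla F_S(w)\|\le G(w)\le F_S(w).$$

*Proof.* The gradient of $\Phi$ has blocks $a_j\sigma'(\cdot)x/\sqrt m$. Its Hessian is block diagonal with blocks $a_j\sigma''(\cdot)xx^\top/\sqrt m$. This gives the two norm bounds, and Taylor's theorem gives (a). For (b), use $1/D\le\gamma/2$ and pair $-\nabla F_S=\frac1n\sum_i\ell(u_i)\nabla u_i$ with $w_*$. ∎

### 5.2 Proof of Theorem 3.1

The proof has three ingredients, each proved in Appendix A. We bound the total gradient weight, bound the training margin from below, and convert their ratio into a test error.

In both variants of SAM,
$$w_{t+1}-w_t=\sum_i\alpha_{t,i}\nabla u_i(\tilde w_t),$$
where $\alpha_{t,i}=\frac\eta n\ell(u_i(\tilde w_t))$ or $\alpha_{t,i}=\eta\mathbf 1\{i=i_t\}\ell(u_i(\tilde w_t))$. Put
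$$\alpha_t=\sum_i\alpha_{t,i}\le\eta,\qquad A_t=\sum_{s<t}\alpha_s,\qquad P_t=\langle v_t,w_{t+1}-w_t\rangle\le\alpha_t.$$

**Proposition 5.2 (Trajectory Bounds).** Both variants are well defined for $T$ steps, and all iterates and perturbed points lie within distance $D$ of $w_1$. For $t\le T+1$, we have $A_t\le A$ and
$$\frac{\gamma^2}4A_t^2\le\|w_t-w_1\|^2\le2LA_t+2\rho\sum_{s<t}P_s+1.\tag{5.1}$$

**Proposition 5.3 (Margin Bounds).** Let $M=\log n+\rho\gamma/2$. For full-batch SAM, all but at most $N$ indices $t\in[T]$ satisfy $\min_iu_i(w_t)\ge M+2$.

Thus the radius can add weight of order $\rho/\gamma^2$, while the margin it is guaranteed to add is only of order $\rho\gamma$.

**Lemma 5.4.** Fix maps $\phi,\psi$ from the sample space to the unit ball of a Euclidean space, a real function $b$, and numbers $A',s\ge1$. With probability at least $1-\delta$, the following holds for every
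$$\vartheta=\sum_i\beta_i\phi(z_i)+e\qquad\text{with }\beta_i\ge0,\quad\sum_i\beta_i\le A',\quad\|e\|^2\le A'.$$
If $b(z_i)+\langle\vartheta,\psi(z_i)\rangle\ge0$ for all $i$, then
$$\mathbb P_z\big(b(z)+\langle\vartheta,\psi(z)\rangle\le-s\big)\lesssim\frac1n\Big(\frac{A'\log n}{s}+\log\frac n\delta\Big).$$

*Proof of Theorem 3.1.* Let $A'\in[1,A]$ be any deterministic bound on $A_{T+1}$. By Lemma 5.1(b), the vector $w_t-w_1$ has the form required in Lemma 5.4, with $\|e\|\le A'/D\le\sqrt{A'}$.

Let $t$ be an index given by Proposition 5.3. The claims about the training set are immediate. By Lemma 5.1(a), the linearized margin
$$\bar u_t(z)=u(w_1;z)+\langle\phi(z),w_t-w_1\rangle$$
is within $1/2$ of $u(w_t;z)$. Apply Lemma 5.4 with $\psi=\phi$ and $b=u(w_1;\cdot)-M-1$. Take a union bound over $s=M$ and the $O(L)$ powers of two in $[1,2D]$. For all these $s$ and all such $t$, we obtain
$$\mathbb P_z\big(u(w_t;z)\le M-s\big)\lesssim\frac1n\Big(\frac{A'\log n}{s}+L\Big).\tag{5.2}$$
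Taking $A'=A$ and $s=M$ proves the error bound.

For the loss, note that $f(u)\le e/n+(M-1-u)_+$ and $M-u(w_t;z)\le M+B+D\le2D$. Hence
$$F_{\mathcal D}(w_t)\le\frac en+\sum_{1\le 2^j\le2D}2^j\,\mathbb P_z\big(u(w_t;z)\le M-2^j\big)\lesssim\frac{AL^2}{n}.\qquad∎$$

### 5.3 The Construction Behind Theorem 3.2

Let $\kappa=4\gamma$ and $J=100n^2$, and let $e_0,\dots,e_4,e'_1,\dots,e'_J$ be orthonormal. Draw $y$ uniformly from $\{\pm1\}$ and set $x=y\xi/2$, where $\xi$ is independent of $y$ and has the following law. The parameters $\pi,\beta,\nu$ are chosen in Appendix B.

| Group | $\xi$ | Probability |
|---|---|---|
| steering pair | $\pm e_0+\kappa e_1$ | $\pi(1\pm\beta)$ |
| driven pair | $\pm e_0+\kappa(12e_3-10e_1-e_2)$ | $\pi$ each |
| anchor | $\kappa e_1$ | $100\pi$ |
| targets, $j\in[J]$ | $\kappa e_2+e'_j$ | $\nu/J$ each |
| filler | $\kappa e_4$ | the remainder |

Every $\xi$ has inner product $\kappa/2$ with the unit vector $(e_1+\dots+e_4)/2$.

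The steering pair keeps the iterate oscillating along $e_0$, so the ascent direction has a large alternating $e_0$ component. One driven example is then misclassified at the perturbed point, even when both have a large margin at the iterate. As a result, the driven pair collects total weight $\Omega(K/\gamma^2)$. Its updates also hold down the margin of the steering pair, which keeps the oscillation going. The anchor prevents that margin from falling too far.

The same updates push against $e_2$, the signal shared by the targets. The sampled targets resist, but partly through their private coordinates $e'_j$. Unless about $K/\gamma^2$ of them are sampled, the shared coordinate ends up negative and every unseen target is misclassified.

## 6. Related works

### 6.1 Sharpness-Aware Minimization

**Generalization.** Our setting comes from Sun and Lin [19]. They cover more general losses and realizability conditions, with a vanishing radius. The closest lower bound is due to Schliserman, Vansover-Hager and Koren [16], who prove population risk $\Omega(\eta^2\rho^2T)$ for a constructed smooth convex loss. In our setting the loss is fixed, only the data may be chosen, and Theorem 3.1 rules out such growth in $T$. Chen et al. [5] exhibit a noisy data model in which SAM outperforms SGD. This is compatible with our worst-case result.

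**Dynamics and implicit bias.** Moon, Si and Yun [11] prove the maximum-margin limit of the SAM flow for linear models. Theorem 3.2 concerns discrete time and a finite horizon, which can be much longer than the time needed to interpolate. Oscillation of SAM and the accompanying drift were analyzed in [4, 6, 10]. Our construction uses this known phenomenon to cause memorization.

Baek, Kolter and Raghunathan [3] observe that per-example SAM shifts the logit of a linear model by $\rho\|x\|$. We use the network analogue in Theorem 4.2. Advantages of small perturbation batches were reported in [8] and analyzed for diagonal networks in [1].

### 6.2 Generalization in Neural Networks

**Separable data.** Rates of order $\tilde O(1/(\gamma^2n))$ for GD appear in [15, 17] for linear models and in [20] for shallow networks. Proposition 5.2 adapts Novikoff's perceptron argument [12], whose use for wide networks we take from [9].

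**Covering numbers.** Lemma 5.4 combines Maurey's sparsification [13], Zhang's construction of covers from mistake bounds [22], and the standard double-sample argument [2]. The idea of composing two such approximations for $\ell_1$-bounded kernel expansions goes back to work on entropy numbers [18, 21]. Stability analyses also bound generalization by a cumulative training quantity divided by $n$ [14, 19, 20]. Lemma 5.4 gives a bound of this type without comparing two trajectories.

## 7. Conclusion

In the worst case over NTK-separable data, the radius of full-batch SAM multiplies the sample complexity by about $1+\rho$, for $\rho\le1/\gamma$ and $\gamma\le\eta\le c$. No radius costs more than a factor of about $1/\gamma$. Stochastic SAM avoids this cost, as does full-batch SAM with $\eta\rho\le c\gamma$.

The results have limitations. For $\gamma/\rho\ll\eta\ll\gamma$, the upper and lower bounds differ by a factor $\gamma/\eta$. For $\rho>1/\gamma$ we prove only upper bounds. The upper bounds exclude a bounded number of iterates and do not single out the last one. Finally, the lower bound uses a designed distribution and a radius at least logarithmic in $T$, so it does not show how often the mechanism occurs in practice.

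## Appendix A. Omitted Proofs for the Upper Bound

*Proof of Proposition 5.2.* We show by induction that $\|w_t-w_1\|\le5D/6$. Suppose this holds for all $s<t$. Since $\rho\le D/6$, Lemma 5.1(b) applies at $w_s$ and $\tilde w_s$. In particular, $v_s$ is well defined and $\langle w_t-w_1,w_*\rangle\ge\gamma A_t/2$. This gives the left inequality in (5.1).

Lemma 5.1(a) gives $\langle\nabla u_i(\tilde w_s),\tilde w_s-w_1\rangle\le u_i(\tilde w_s)+B+\frac12$. Also, $(u-\log T)\ell(u)\le1/(eT)$ for every $u$. Since $w_s=\tilde w_s+\rho v_s$,
$$\langle w_{s+1}-w_s,w_s-w_1\rangle\le\alpha_s\big(\log T+B+\tfrac12\big)+\frac1{eT}+\rho P_s.$$
We have $\|w_{s+1}-w_s\|^2\le\alpha_s$ and $L\ge\log T+B+1$. Expanding the squared distance and summing over $s<t$ gives the right inequality in (5.1).

Because $P_s\le\alpha_s$, (5.1) implies $\gamma^2A_t^2/4\le2(L+\rho)A_t+1$, and hence $A_t\le A$. Substituting back gives $\|w_t-w_1\|^2\le25(L+\rho)^2/\gamma^2=(5D/6)^2$. ∎

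*Proof of Proposition 5.3.* Since $\eta\sum_tG(\tilde w_t)\le A$, all but $N$ indices satisfy $G(\tilde w_t)\le1/(100n^2)$. Fix such an index. Then $u_i(\tilde w_t)>0$ for every $i$. With $\zeta_i=\langle\nabla u_i(w_t),v_t\rangle$, Lemma 5.1(a) gives
$$\ell(u_i(\tilde w_t))\ge\tfrac12e^{-u_i(\tilde w_t)}\ge\tfrac14\,\ell(u_i(w_t))\,e^{\rho\zeta_i}.$$
Under weights proportional to $\ell(u_i(w_t))$, the mean of $\zeta_i$ is $\|\nabla F_S(w_t)\|/G(w_t)\ge\gamma/2$. Jensen's inequality yields $G(\tilde w_t)\ge\frac14e^{\rho\gamma/2}G(w_t)$. Therefore $\ell(u_i(w_t))\le nG(w_t)\le e^{-M}/25$, which implies $u_i(w_t)\ge M+2$. ∎

*Proof of Lemma 5.4.* Let $k=\lceil A'/s\rceil$, and fix a collection $Z$ of $2n$ points containing $S$. We first build a cover that depends only on $Z$.

Draw $k$ independent vectors, each equal to $\phi(z_i)$ with probability $\beta_i/A'$ and to zero otherwise. Their sum, multiplied by $A'/k$, has mean squared distance at most $A'^2/k\le A's$ from $\sum_i\beta_i\phi(z_i)$. Some realization $\vartheta'$ therefore satisfies $\|\vartheta-\vartheta'\|^2\le4A's$.

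While some $z\in Z$ has $|\langle\vartheta-\vartheta',\psi(z)\rangle|>s/3$, add $\pm(s/3)\psi(z)$ to $\vartheta'$, with the sign of that inner product. Each addition lowers $\|\vartheta-\vartheta'\|^2$ by at least $s^2/9$, so there are at most $36k$ additions. The final $\vartheta'$ approximates $\vartheta$ to within $s/3$ on $\psi(Z)$. It belongs to a set $\mathcal N_Z$ of size at most $(4n+1)^{37k}$ that does not depend on the ordering of $Z$.

Now let $\varepsilon\ge8/n$, and suppose that some admissible $\vartheta$ has violation probability greater than $\varepsilon$. By Chebyshev's inequality, an independent sample $S'$ of size $n$ contains at least $n\varepsilon/2$ violations with probability at least $1/2$. In that event, take $Z=(S,S')$. For some $\vartheta'\in\mathcal N_Z$, at least $n\varepsilon/2$ points of $Z$ satisfy $b+\langle\vartheta',\psi\rangle<-s/2$, and all of them lie in $S'$.

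Swap the $i$-th points of $S$ and $S'$ independently with probability $1/2$. This preserves the joint law and the set $\mathcal N_Z$. For each fixed $\vartheta'$, the last event has probability at most $2^{-n\varepsilon/2}$ over the swaps. The failure probability is thus at most $2(4n+1)^{37k}2^{-n\varepsilon/2}$, which proves the lemma. ∎

## Appendix B. Proof of the Lower Bound

We prove Theorem 3.2 using the distribution of Section 5.3.

### B.1 Reduction and Parameters

The hypotheses force $\gamma$ to be small, so $\|\xi\|\le2$. Since $\tanh$ is odd, the subspace $\{w^{(j)}=2a_j\theta/\sqrt m:\theta\in\mathbb R^d\}$ is invariant under SAM. On it, $\|w\|=2\|\theta\|$ and
$$u(w;z)=\sqrt m\tanh\big(\langle\theta,\xi\rangle/\sqrt m\big).$$
Assumption 2 holds with margin $\kappa/4=\gamma$. The vector $\theta_t$ follows SAM with step size $\eta/4$ and radius $\rho/2$. Its negative gradient is $\frac1n\sum_i\ell_m(\langle\theta,\xi_i\rangle)\xi_i$, where
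$$\ell_m(a)=\ell\big(\sqrt m\tanh(a/\sqrt m)\big)\operatorname{sech}^2(a/\sqrt m).$$

We call $\langle\theta,\xi\rangle$ the *score* of $\xi$. By Proposition 5.2, all scores at iterates and perturbed points lie in $[-D,D]$. On this interval $|\log(\ell_m/\ell)|\le D^3/m$, because $|\tanh x-x|\le|x|^3/3$ and $\operatorname{sech}^2x\ge e^{-x^2}$.

**In the rest of this appendix, $\eta$ and $\rho$ denote the rescaled values, and $K=\rho\min\{1,\eta/\kappa\}$.** This changes $K$ by a factor of at most $32$.

We choose a small constant $\epsilon$, then a large constant $H$, and finally the constants of the theorem. Implied constants do not depend on $\epsilon$ or $H$. The hypotheses ensure
$$\rho\kappa\le2,\qquad \eta,\kappa\le\frac1H,\qquad K\ge H\log\frac T\kappa,\qquad \Big|\frac{\ell_m}{\ell}-1\Big|\le\frac{\epsilon\kappa}{\rho}\ \text{ on }[-D,D].\tag{B.1}$$
Set
$$h=\min\Big\{\frac\eta{300},\sqrt{\frac\kappa\rho}\Big\},\qquad \pi=\frac h\eta,\qquad \beta=\epsilon h,\qquad \nu=\min\Big\{\frac12,\frac{\epsilon K}{16\kappa^2n\log T}\Big\}.$$
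Then $104\pi+\nu<1$ and $\nu n\ge2/\kappa^2$. The quantity $Q=h\rho/\kappa$ satisfies
$$\frac K{300}\le Q\le\frac2\kappa,\qquad Q\pi=\min\Big\{\frac{\eta\rho}{300^2\kappa},\frac1\eta\Big\}\gtrsim H.\tag{B.2}$$

The condition on $n$ makes $n\pi\beta^2=\epsilon^2nh^3/\eta$ as large a constant as we wish. By Chebyshev's inequality and a union bound over collisions, the following hold with probability at least $0.9$:

- The frequencies $p_\pm$ of the steering pair and $p'_\pm$ of the driven pair are within $\pi\beta/10$ of their probabilities.
- The frequency of the anchor lies in $[95\pi,105\pi]$.
- The number $k$ of sampled targets lies in $[\nu n/2,2\nu n]$, and these targets are distinct.

Fix such a sample. The rest of the proof is deterministic.

By symmetry, the sampled targets can all be replaced by their mean $\bar\xi$ without changing the dynamics. It satisfies $\|\bar\xi\|^2=\kappa^2+1/k\le2\kappa^2$. After this replacement, the part of every training example orthogonal to $e_0$ has norm at most $16\kappa$. Define
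$$s_t=\langle\theta_t,e_0\rangle,\quad b_t=\kappa\langle\theta_t,e_1\rangle,\quad \chi_t=\kappa\langle\theta_t,e_2\rangle,\quad r_t=\kappa\langle\theta_t,12e_3-10e_1-e_2\rangle,\quad \mu_t=\langle\theta_t,\bar\xi\rangle.$$
The steering scores are $b_t\pm s_t$ and the driven scores are $r_t\pm s_t$. Sampled targets have score $\mu_t$, and unseen targets have score $\chi_t$.

One step changes $b_t$ and $r_t$ by $O(\eta\kappa^2)$. Writing tildes for values at the perturbed point, we have
$$|\tilde b_t-b_t|\le2,\qquad|\tilde r_t-r_t|\le32,\qquad|\tilde\mu_t-\mu_t|\le3.$$

Each update adds a nonnegative combination of the $\xi_i$. Let $U_t$ and $V_t$ be the total coefficients given before time $t$ to the driven pair and to the targets. Then
$$\chi_t=\kappa^2(V_t-U_t),\qquad\mu_t=\chi_t+V_t/k,\qquad r_t=144\kappa^2U_t-10b_t-\chi_t.\tag{B.3}$$
Each pair receives at most $3h$ per step. With $\tau_t=\eta\kappa^2(t-1)$, this gives $\kappa^2U_t\le3\pi\tau_t$.

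### B.2 The Slow Variables

Let $g_t=\frac1n\sum_i\ell(\langle\theta_t,\xi_i\rangle)$.

**Lemma B.1.** For $t\le T$, we have $\mu_t\le\log(1+O(\tau_t))\le\log T$ and $g_t\lesssim\pi+1/(1+\tau_t)$.

*Proof.* Let $q=k/n$. Since $\ell_m(\tilde\mu_t)\asymp\ell(\mu_t)$, there are absolute constants $c_1,C_1>0$ with
$$\eta\kappa^2\big(c_1q\,\ell(\mu_t)-3\pi\big)\le\mu_{t+1}-\mu_t\le C_1\eta\kappa^2\ell(\mu_t).$$
The right inequality gives $e^{\mu_{t+1}}\le e^{\mu_t}+2C_1\eta\kappa^2$, which proves the first claim.

For the second claim we bound $q\ell(\mu_t)$. If $c_1q\le6\pi$, it is $O(\pi)$. Otherwise $\mu_t$ increases whenever it is nonpositive. Hence $\mu_t\ge-1$ and $e^{\mu_t}\ell(\mu_t)\ge1/4$. The quantity $Y_t=e^{\mu_t}/q\ge1/e$ then satisfies
$$Y_{t+1}\ge(1-3\pi\eta\kappa^2)Y_t+c_1\eta\kappa^2/4.$$
Thus $Y_t\gtrsim\min\{1/\pi,1+\tau_t\}$, and $q\ell(\mu_t)\le1/Y_t$ has the required size.

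The filler score obeys the same two inequalities, with $q$ replaced by its frequency. The other groups have total frequency $O(\pi)$. ∎

Define
$$\lambda_t=\frac{\kappa g_t}{\rho\pi},\qquad T_0=1+\Big\lfloor\frac{\epsilon K}{h\kappa^2}\Big\rfloor.$$
Scores move by at most $4\eta$ per step, so $\lambda_{t+1}\le2\lambda_t$. By (B.2), $T_0\le1+300\epsilon\rho/\kappa^3$. For small $\epsilon$, this is at most the left endpoint of the time interval in Theorem 3.2.

**Lemma B.2.** If $t\le T_0$ and $|b_t|\le10$, then
$$\frac\kappa\rho\lesssim\lambda_t\lesssim\frac hH,\qquad 1+|r_t|+\log\frac h{\lambda_t}\lesssim\big(\epsilon+H^{-1/2}\big)\min\Big\{\rho,\frac h{\lambda_t}\Big\}.$$

*Proof.* One steering score is at most $10$, so $\pi\lesssim g_t\le1$. Since $h/\lambda_t=Q\pi/g_t$, the first claim follows from (B.2). Lemma B.1 also gives
$$\min\{\rho,h/\lambda_t\}\gtrsim\min\{K,H(1+\tau_t)\}.$$

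By (B.3), $-3\pi\tau_t\le\chi_t\le\mu_t$. Moreover, $\pi\tau_t\le\epsilon K$ and $\tau_t\le KQ\le4/\kappa^2$. Therefore
$$1+|r_t|\lesssim1+\pi\tau_t+\log(1+\tau_t)\lesssim\min\{1+\tau_t,\ (\epsilon+1/H)K\}.$$
Finally, $\log(h/\lambda_t)\lesssim\log(1/\kappa)\le\rho/H$, and $\log(h/\lambda_t)\le\sqrt{h/\lambda_t}\lesssim H^{-1/2}h/\lambda_t$. ∎

### B.3 The Oscillation

Let
$$R(a,s)=\ell(a-s)-\ell(a+s)=\frac{\sinh s}{\cosh a+\cosh s}.$$
This function is odd, increasing and $1$-Lipschitz in $s$. It satisfies $0<1-R(a,s)\le2e^{|a|-s}$. Define also
$$\Gamma_t(s)=p_+\ell(b_t+s)-p_-\ell(b_t-s)+p'_+\ell(r_t+s)-p'_-\ell(r_t-s).$$
By the bounds on the frequencies,
$$\Gamma_t(s)=-\pi\big(R(b_t,s)+R(r_t,s)\big)+O(\pi\beta).\tag{B.4}$$

If $|b_t|\le10$, then $-\Gamma_t'\asymp\pi$ on $[-1,1]$. Hence $\Gamma_t$ has a unique zero $s_t^*$, and $|s_t^*|\lesssim\beta$. If also $|b_{t+1}|\le10$, then $|s^*_{t+1}-s^*_t|\lesssim\eta\kappa^2$, because $\Gamma_{t+1}-\Gamma_t=O(\pi\eta\kappa^2)$ uniformly. Put $\Delta_t=s_t-s_t^*$.

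**Proposition B.3.** For all $t\le T_0$,
$$-3\le b_t\le9,\qquad\lambda_t\le|\Delta_t|\le2h-4\lambda_t.\tag{B.5}$$
Moreover, $U_{t+1}-U_{t-1}\ge0.8h$ for $2\le t<T_0$.

*Proof.* We use induction on $t$.

**Case $t=1$.** Here $b_1=s_1=0$ and $\Gamma_1(0)\asymp\pi\beta$. Thus $|\Delta_1|\asymp\epsilon h$, while $\lambda_1\lesssim h/H$. This gives (B.5).

**Inductive step.** Assume (B.5) up to some $t<T_0$, and write $\Delta=\Delta_t$ and $\lambda=\lambda_t$. Since $|b_{t+1}-b_t|\le1$, the zero $s^*_{t+1}$ is covered by the estimates above.

*The ascent step.* The $e_0$ component of the negative gradient at $\theta_t$ is $\Gamma_t(s_t)+O(\pi\epsilon\kappa/\rho)$. Since $|\Delta|\ge\lambda\gtrsim\kappa/\rho$, this component has the sign of $-\Delta$ and magnitude $\asymp\pi|\Delta|$.

The orthogonal component has norm $\asymp\kappa g_t=\rho\pi\lambda$. The upper bound comes from the norms of the examples, and the lower bound from the separating vector. It follows that $\tilde s_t-s_t^*$ has the sign of $\Delta$, and
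$$\omega:=|\tilde s_t-s_t^*|\asymp\min\{\rho,|\Delta|/\lambda\}.\tag{B.6}$$

*The descent step.* Let $\Sigma=R(\tilde b_t,\omega)+R(\tilde r_t,\omega)\in[0,2]$. Apply the expansion (B.4) at the perturbed point. Using (B.1) and the bounds on $s_t^*$ and its increment, we obtain
$$-\operatorname{sign}(\Delta)\,\Delta_{t+1}=h\Sigma-|\Delta|+E,\qquad|E|\lesssim h\beta+\frac{h\epsilon\kappa}\rho+\eta\kappa^2\lesssim(\epsilon+\eta)\frac\kappa\rho.$$
In particular, $|E|\le\lambda$. Since $\lambda_{t+1}\le2\lambda$, the bounds on $|\Delta_{t+1}|$ in (B.5) will follow from
$$3\lambda\le h\Sigma-|\Delta|\le2h-9\lambda.\tag{B.7}$$

The right inequality is clear if $|\Delta|\ge9\lambda$. Otherwise $\omega\lesssim1$, so $2-\Sigma\gtrsim1$, and the inequality follows from $\lambda\lesssim h/H$.

For the left inequality, note that $\omega\gtrsim1$ and $|\tilde b_t|\le12$. Hence $\Sigma\ge3c_0$ for an absolute constant $c_0>0$. Call step $t$ *wide* if $|\Delta_t|\ge c_0h$.

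- If step $t$ is not wide, then $h\Sigma-|\Delta|\ge2c_0h\ge3\lambda$. Also $|\Delta_{t+1}|\ge2c_0h-\lambda\ge c_0h$, so the next step is wide.
- If step $t$ is wide, then (B.6) and Lemma B.2 give, for small $\epsilon$ and large $H$,
$$\omega\ge\max\{|\tilde b_t|,|\tilde r_t|\}+4+\log(4h/\lambda).$$
Thus $2-\Sigma\le\lambda/h$, and $h\Sigma-|\Delta|\ge(2h-\lambda)-(2h-4\lambda)=3\lambda$.

This proves (B.7). At a wide step, one driven example has perturbed score $\tilde r_t-|\tilde s_t|\le-3$. It therefore receives coefficient at least $0.8h$. One of any two consecutive steps is wide, so $U_{t+1}-U_{t-1}\ge0.8h$ if $t\ge2$.

*The steering score.* The increment of $b_t$ is $\kappa^2$ times the following quantity: the steering coefficient, plus the anchor coefficient, minus ten times the driven coefficient.

If $b_t\le-2$, then $\tilde b_t\le0$ and the anchor receives more than $30h$. So $b_t$ increases, which shows that $b_{t+1}\ge-3$ in all cases.

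If $b_t\le8$, then $b_{t+1}\le9$. If $b_t>8$, then $t\ge2$ and $b_{t-1}\ge7$. At each of the steps $t-1$ and $t$, the anchor has perturbed score at least $5$ and receives at most $h$. Consequently
$$b_{t+1}-b_{t-1}\le\kappa^2\big(2(3h+h)-10\cdot0.8h\big)=0,$$
and again $b_{t+1}\le9$. ∎

### B.4 Proof of Theorem 3.2

The sequence $U_t$ is nondecreasing. For $T_0\le t\le T$, Proposition B.3 gives
$$U_t\ge0.8h\Big\lfloor\frac{T_0-1}2\Big\rfloor\ge\frac{\epsilon K}{4\kappa^2},\qquad\text{so}\qquad\frac{U_t}k\ge\frac{\epsilon K}{8\kappa^2\nu n}\ge2\log T.$$
Eliminating $V_t$ from (B.3) and applying Lemma B.1,
$$\Big(1+\frac1{k\kappa^2}\Big)\chi_t=\mu_t-\frac{U_t}k\le-\frac{U_t}{2k}.$$
Since $k\kappa^2\ge1$, we conclude that $\chi_t\le-\epsilon K/(32\kappa^2\nu n)$.

The unseen targets have probability at least $\nu(1-n/J)\ge\nu/2$. Each has margin $\sqrt m\tanh(\chi_t/\sqrt m)\le\chi_t/2<0$, because $|\chi_t|\le D\le\sqrt m$. Therefore
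$$\operatorname{err}(w_t)\ge\frac\nu2,\qquad F_{\mathcal D}(w_t)\ge\frac{\nu|\chi_t|}4\ge\frac{\epsilon K}{128\kappa^2n}.$$
These are the claimed bounds. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

We improve the bound on $\sum_tP_t$ in (5.1). We may assume $\rho>0$. Define
$$W=\frac L\gamma+\max_{t\le T+1}\|w_t-w_1\|,\qquad\Psi_t=3L-\log F_S(w_t).$$
Since $|u_i(w_t)|\le B+D$ and $1+B+D\le e^{2L}$, we have $L\le\Psi_t\le2D$. For a fixed $t$, abbreviate $F=F_S(w_t)$, $G=G(w_t)$, $g=\|\nabla F_S(w_t)\|$ and $u_i=u_i(w_t)$.

**Step 1: a gradient lower bound.** We claim that
$$\frac gF\ge\frac{\Psi_t}{90LW}.\tag{C.1}$$
By Lemma 5.1(a), $|u_i-\langle\nabla u_i(w_t),w_t-w_1\rangle|\le L$. Together with $G\le2g/\gamma$, this gives
$$\Big|\frac1n\sum_i\ell(u_i)u_i\Big|\le gW+LG\le3gW.$$

If $\Psi_t\ge5L$, then $\ell(u_i)\le nF<1/2$ for all $i$. Hence $F\le2G$ and $u_i\ge-\log(2nF)\ge\Psi_t-4L\ge\Psi_t/5$. It follows that $3gW\ge F\Psi_t/10$.

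If $\Psi_t<5L$, then $f(3L)\le F/2$. Averaging the convexity inequality $f(u_i)\le f(3L)+\ell(u_i)(3L-u_i)$ gives $F\le F/2+9gW$.

Both cases imply (C.1).

**Step 2: $P_t$ is almost nonnegative.** Let $\iota=\rho/(2D^2)$, so that $\iota\le\gamma/2$ and $\iota A\le1$. The quotient $\bar\zeta_i=(u_i-u_i(\tilde w_t))/\rho$ is within $\iota$ of both $\langle\nabla u_i(w_t),v_t\rangle$ and $\langle\nabla u_i(\tilde w_t),v_t\rangle$. Since $\ell$ is decreasing, $\ell(u_i(\tilde w_t))\bar\zeta_i\ge\ell(u_i)\bar\zeta_i$. Therefore
$$P_t\ge\eta(g-\iota G)-\iota\alpha_t\ge-\iota\alpha_t.$$

**Step 3: summation.** At every point, $\|\nabla F_S\|\le F_S$ and $\|\nabla^2F_S\|\le2F_S$. Thus $\log F_S$ is $1$-Lipschitz and its Hessian is at most $2I$. This gives
$$|\Psi_{t+1}-\Psi_t|\le\alpha_t,\qquad\Psi_{t+1}-\Psi_t\ge\frac gFP_t-\alpha_t^2.$$
We have $L\ge2$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Using Step 1 when $P_t\ge0$ and Step 2 otherwise, we obtain
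$$\log\frac{\Psi_{t+1}}{\Psi_t}\ge\frac{(P_t)_+}{90LW}-\frac{(\iota+2\eta)\alpha_t}L.$$
Sum over $t\le T$. Since $\log(2D)\lesssim L$ and $A_{T+1}\le2W/\gamma$,
$$\sum_{t\le T}(P_t)_+\lesssim WL^2+\frac{\eta W^2}\gamma.$$

Substituting into (5.1) gives
$$W^2\lesssim\frac{LW}\gamma+\rho L^2W+\frac{\eta\rho}\gamma W^2.$$
If $\eta\rho\le c\gamma$ with $c$ small, the last term can be absorbed. Hence $A_{T+1}\le C(L+\rho\gamma L^2)/\gamma^2$. Let $A'$ be the smaller of this bound and $A$. Then (5.2) with $s=M$ proves the theorem. ∎

### C.2 Proof of Theorem 4.2

Let $\tilde w_{t,i}=w_t-\rho\nabla u_i(w_t)/\|\nabla u_i(w_t)\|$ and $\tilde G_t=\frac1n\sum_i\ell(u_i(\tilde w_{t,i}))$. Given $S$ and the past, $\alpha_t$ has mean $\eta\tilde G_t$. Proposition 5.2 therefore gives $\mathbb E\sum_t\tilde G_t\le A/\eta$. By Markov's inequality, with probability at least $1-\delta$, all but $N/\delta$ indices satisfy $\tilde G_t\le1/(100n^2)$.

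At such an index, $u_i(\tilde w_{t,i})\ge\log n+3$ for every $i$. Lemma 5.1 and $\rho\le D/6$ give
$$u_i(\tilde w_{t,i})\le u_i(w_t)-\rho\|\nabla u_i(w_t)\|+\tfrac12\le\bar u_t(z_i)-\rho\|\phi(z_i)\|+\tfrac76.$$
With $s=\rho+\log n$, it follows that $\bar u_t(z_i)\ge1+s\|\phi(z_i)\|$. In contrast, every misclassified point satisfies $\bar u_t(z)\le1/2$.

As in Section 5.2, $w_t-w_1$ has the form required in Lemma 5.4 with $A'=A$. Apply that lemma with
$$\psi(z)=\frac{\phi(z)}{\|\phi(z)\|},\qquad b(z)=\frac{u(w_1;z)-1}{\|\phi(z)\|}-s.$$
Outside a further event of probability $\delta$, we obtain
$$\operatorname{err}(w_t)\lesssim\frac{(L+\rho)\log n}{\gamma^2n(\rho+\log n)}+\frac Ln\lesssim\frac L{\gamma^2n}.\qquad∎$$
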